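# The Price of Stochastic Sensor Scheduling for Higher-Order Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov chain scheduler of Farokhi and Johansson is compared with periodic sampling for estimating a stable linear Gaussian subsystem of order $d$ from noisy output measurements. When the chain returns to its idle state instantly, each sensor is sampled at Poisson times. We ask by what factor the Poisson rate must exceed the frequency of a periodic sampler so that, for every subsystem, the mean square error is at most the peak error of the periodically sampled Kalman filter. For large $d$, this factor lies between $d/32$ and $O(d\log^2 d)$ if a Kalman filter is used. It lies between $d^2/36$ and $8(d+2)^2$ if the best constant gain is used. The upper bounds do not depend on the poles, the noise levels, or the number of outputs. The lower bounds come from a single-output system of water tanks, on which rates up to these thresholds increase the error by a factor exponential in $d$.

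## 1 Introduction

### 1.1 Motivation

Farokhi and Johansson [1] share a communication medium between sensors by sampling them at the jumps of a continuous-time Markov chain. Their scheduler needs no timetable, so sensors can easily join and leave. Their bounds suggest that this flexibility is cheap. For a scalar subsystem with small measurement noise, the bound in [1, Theorem 3.2] is exactly the peak error that the same estimator has under periodic sampling at the same frequency.

For higher-order subsystems with output measurements, they bound the Kalman filter error only for a given sequence of sampling instances. They leave open a bound in terms of the average sampling frequency [1, Sections 3.4 and 5.3]. We study how far the comparison with periodic sampling extends to this case.

### 1.2 Related Studies

Micheli and Jordan [2] analyzed Kalman filtering under Poisson sampling, with a complete description in the scalar case. The standard upper bound on the expected covariance solves a modified Riccati equation. It was developed for packet losses by Sinopoli et al. [3], and bounds of this type for Poisson sampling appear in [4, 5]. The closest recent work is that of Choe and Han [6], who bracket the expected covariance between this bound and a Kalman–Bucy covariance. These bounds are computed separately for each model. We know of no earlier comparison with periodic sampling that is uniform over all models of a given order.

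Irregular sampling can outperform periodic sampling by avoiding aliasing [7, 8]. We consider the opposite direction. That systematic sampling can beat random sampling in estimating a mean is classical [9], and our example exploits this effect. Our upper bounds use inequalities of Kós [10] and Nazarov [11], a reweighting idea of Cohen et al. [12], and the matrix concentration approach to random least squares [13, 14].

### 1.3 Main Contributions

We bound the worst-case oversampling factor that Poisson sampling needs to match the peak periodic error, over stable subsystems of order $d$.

| Estimator | Necessary, for large $d$ | Sufficient, for all $d$ |
|---|---|---|
| Kalman filter | $d/32$ | $O(d\log^2(2d))$ |
| Best constant gain | $d^2/36$ | $8(d+2)^2$ |

The upper bounds are matrix inequalities, and they answer the question of [1] in the Poisson limit. The Kalman lower bound also covers the chain with a finite common return rate, with $d/64$ in place of $d/32$.

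The modified Riccati bound is the covariance of a constant-gain estimator. It therefore cannot certify a subquadratic factor. On our example, at the rates where our Kalman bound begins to apply, it overestimates the error by a factor exponential in $d$.

### 1.4 Paper Outline

Section 2 relates the scheduler to a Poisson process. Section 3 proves the upper bounds, Section 4 constructs the example, and Section 5 lists the remaining questions.

### 1.5 Notation

We write $\preceq$ for the semidefinite order, $b^*$ for the conjugate transpose, and $|\mathcal B|$ for Lebesgue measure. Unmarked norms of functions are $L^2$ norms, and $\hat u(\xi)=\int u(t)e^{-2\pi i\xi t}dt$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. Logarithms are natural.

## 2 Stochastic Sensor Scheduling

Under the infinite-horizon policy of [1], the scheduler is a time-invariant chain with an idle node $I$ and nodes $S_1,\dots,S_L$. It jumps from $I$ to $S_\ell$ at rate $\alpha_\ell$, which samples sensor $\ell$, and returns at rate $\beta_\ell$. We take the rates positive and the chain stationary. Let $f_\ell$ be the average sampling frequency of sensor $\ell$.

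**Lemma 2.1.** *The sampling instances of sensor $\ell$ have the following properties.*

*(a) They can be realized as a subset of a Poisson process of rate $\alpha_\ell$. On bounded intervals they converge to it in total variation as all return rates tend to infinity.*

*(b) If all return rates are equal, they can be realized as a subset of a Poisson process of rate $2f_\ell$.*

**Proof.** Drive the chain by Poisson counters. A point of the counter for $I\to S_\ell$ is lost only if the chain is not idle, and the probability of this tends to zero. This proves (a).

For (b), let $\beta$ be the return rate and $\alpha=\sum_j\alpha_j$. Conditioning on the first jump from $I$ shows that the independent intervals between samples have Laplace transform
$$\frac{\alpha_\ell\beta}{s^2+(\alpha+\beta)s+\alpha_\ell\beta}.$$
The poles are real, so each interval is a sum of independent exponential variables with rates $\nu_1\le\nu_2$. Such a process is obtained from a Poisson process of rate $\nu_1$ by discarding points during exponential dead times. Finally, $1/f_\ell=1/\nu_1+1/\nu_2\le2/\nu_1$. ∎

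## 3 Networked Estimation

### 3.1 System Model and Estimators

We consider one subsystem in steady state:
$$dz=Az\,dt+H\,dw,\qquad y(t)=Cz(t),\qquad y_i=y(T_i)+n_i. \tag{1}$$
Here $z\in\mathbb R^d$, $A$ is Hurwitz, and $w$ is a standard Wiener process. The $n_i$ are independent centered Gaussian vectors with covariance $R\succ0$. The two noises and the sampling instances are mutually independent, and the estimator knows the past instances.

Let $P_\lambda$ be the expected Kalman error covariance under Poisson sampling at rate $\lambda$. Let $\Pi_f(a)$ be the conditional covariance of $z(0)$ given samples at the times $-a-j/f$, $j\ge0$. The peak periodic error is
$$p_f=\max_{0\le a\le1/f}\operatorname{trace}\Pi_f(a).$$
By changing the time unit, we can always take $f=1$.

A constant-gain estimator follows $\dot{\tilde z}=A\tilde z$ and adds $K(y_i-C\tilde z)$ at each sample. Under Poisson sampling, its error covariance obeys
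$$\dot X=(A-\lambda KC)X+X(A-\lambda KC)^\top+HH^\top+\lambda K(CXC^\top+R)K^\top. \tag{2}$$
This flow preserves $\preceq$, so the solution starting at zero increases. Its limit $X_{\lambda,K}$ is an equilibrium of (2), unless its trace is infinite.

We also use the Kalman–Bucy covariance $P_c(N)$, for continuous observation of $y$ in white noise of intensity $N\succ0$. It is continuous, nondecreasing, and bounded in $N$. It is the unique positive semidefinite solution of
$$AX+XA^\top+HH^\top-XC^\top N^{-1}CX=0. \tag{3}$$

### 3.2 Performance Analysis: Periodic Sampling

Define
$$G(\xi)=C(2\pi i\xi-A)^{-1}H,\qquad S=GG^*,\qquad N(\xi)=R+\sum_{k\in\mathbb Z\setminus\{0\}}S(\xi+k).$$
For $v\in\mathbb R^d$ and a real function $u\in L^2$, set $J_v(u)=\mathbb E|v^\top z(0)-\int u^\top y\,dt|^2$. The first lemma is a causal form of the classical aliasing formula.

**Lemma 3.1.** *For every $v$ and $a_0\ge0$, there is a real $u\in L^2$, supported in $(-\infty,-a_0]$, such that*
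$$\int_{a_0}^{a_0+1}v^\top\Pi_1(a)v\,da=J_v(u)+\int\hat u(\xi)^*N(\xi)\hat u(\xi)\,d\xi.$$

**Proof.** For $a\in[a_0,a_0+1)$, let $u(-a-j)$ be the weight of the sample at $-a-j$ in the optimal estimate of $v^\top z(0)$. The covariance operator of the samples is bounded, bounded away from zero, and independent of $a$. Hence the weights depend continuously on $a$ in $\ell^2$, and $u\in L^2$.

The function $a\mapsto\sum_ju(-a-j)^\top y(-a-j)$ has Fourier coefficients $Y_k=\int u^\top y\,e^{-2\pi ikt}dt$. They satisfy $\mathbb E|Y_k|^2=\int\hat u(\xi)^*S(\xi+k)\hat u(\xi)\,d\xi$. By Parseval's identity, the averaged error is
$$J_v(u)+\sum_{k\ne0}\mathbb E|Y_k|^2+\int u^\top Ru\,dt.\qquad∎$$

Fix a frequency $\xi$ and a complex vector $b\ne0$. Put $D=d+1$, and let $\mathcal E$ be the solution space of
$$\left(\tfrac{d}{dt}-2\pi i\xi\right)\det\left(\tfrac{d}{dt}-A\right)h=0.$$
This space is translation invariant, has dimension $D$, and has characteristic roots in the closed left half-plane. For a complex input $\omega\in L^2$, define the response
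$$g_\omega(t)=\int_{-\infty}^tb^*Ce^{A(t-s)}H\omega(s)\,ds.$$
The next lemma shows that small aliasing at a single frequency forces all responses to be locally close to $\mathcal E$.

**Lemma 3.2.** *On every closed interval of length one, there is $h\in\mathcal E$ with $|g_\omega-h|\le(b^*N(\xi)b)^{1/2}\|\omega\|$.*

**Proof.** On that interval, expand $\omega=\sum_k\omega_ke^{2\pi i(\xi+k)t}$. The uniformly convergent series
$$x(t)=\sum_k(2\pi i(\xi+k)-A)^{-1}H\omega_ke^{2\pi i(\xi+k)t}$$
solves $\dot x=Ax+H\omega$ there. Thus $g_\omega-b^*Cx$ is a free response and belongs to $\mathcal E$. So does the term $k=0$ of $b^*Cx$. The Cauchy–Schwarz inequality bounds the sum of the other terms. ∎

Responses determine estimation errors by duality. The least mean square error of a complex linear estimate of $b^*y(0)$ from the samples $b^*y_i$ is
$$\sup\Big\{|g_\omega(0)|^2:\ \|\omega\|^2+\sum_i\frac{|g_\omega(T_i)|^2}{b^*Rb}\le1\Big\}. \tag{4}$$
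Indeed, the distance from a vector to a subspace is its largest inner product with a unit vector orthogonal to that subspace. For continuous observation of $b^*y$ on $(-\infty,0]$ in white noise of intensity $\nu$, the sum is replaced by $\nu^{-1}\int_{-\infty}^0|g_\omega|^2$.

### 3.3 Performance Analysis: Constant-Gain Estimators

**Theorem 3.3.** *For every subsystem (1) and every $\lambda\ge8(d+2)^2f$, there is a gain $K$ such that*
$$X_{\lambda,K}\preceq f\int_0^{1/f}\Pi_f(a)\,da.$$

**Proof.** Take $f=1$. Starting at $R/\lambda$, the iteration $N\mapsto(R+CP_c(N)C^\top)/\lambda$ increases to a fixed point $N_*$. Put $X=P_c(N_*)$ and $K=XC^\top(\lambda N_*)^{-1}$. With this $N_*$, equation (3) is the modified Riccati equation. It says that $X$ is an equilibrium of (2), so $X_{\lambda,K}\preceq X$.

We claim that $N_*\preceq N(\xi)$ for all $\xi$. Otherwise $\nu:=b^*N_*b>b^*N(\xi)b$ for some $b$ and $\xi$.

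Kós [10] proved that $|h(0)|\le2D\|h\|_{L^2[0,1]}$ for sums of $D$ exponentials whose exponents have nonnegative real parts. By reflection, and by continuity for repeated roots, $|h(0)|\le2D\|h\|_{L^2[-1,0]}$ on $\mathcal E$. Lemma 3.2 then gives
$$|g_\omega(0)|\le(2D+1)\sqrt\nu\,\|\omega\|+2D\|g_\omega\|_{L^2[-1,0]}.$$
The continuous form of (4) yields $b^*CXC^\top b\le((2D+1)^2+4D^2)\nu$. Since $b^*Rb<\nu$, the fixed-point equation gives $\lambda<8D^2+4D+2$. This contradicts $\lambda\ge8(D+1)^2$ and proves the claim.

Finally, $v^\top Xv\le J_v(u)+\int u^\top N_*u\,dt$ for every $u\in L^2$ supported in $(-\infty,0]$. Apply the claim and Lemma 3.1 with $a_0=0$. ∎

### 3.4 Performance Analysis: Kalman Filters

A Kalman filter can interpolate between samples. Interpolation usually succeeds with about $D\log D$ samples per unit time, but the rare failures may be very costly. The next three lemmas control their expected cost. Put $\theta=\log(2D)$, $\mathcal I=[-\frac12,\frac12]$, and $\mathcal J=[-\frac14,\frac14]$.

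**Lemma 3.4.** *There is a weight $\psi:\mathbb R\to[0,1]$, zero outside $\mathcal I$ and one on $\mathcal J$, such that $\psi(t)|h(t)|^2\le8D\int\psi|h|^2$ for all $t$ and all $h\in\mathcal E$.*

**Proof.** We adapt the reweighting of [12]. On $[-\frac18,\frac18]$, set $\psi_0=1$ and
$$k_j(t)=\sup_{0\ne h\in\mathcal E}\frac{|h(t)|^2}{\int\psi_j|h|^2},\qquad\psi_{j+1}=\min\{1,8D/k_j\}.$$
By induction the weights decrease. Expanding in an orthonormal basis gives $\int\psi_jk_j=D$. Where $\psi_{j+1}<1$ we have $\psi_jk_j\ge8D$, so this set has measure at most $1/8$. Hence the limit $\psi_\infty$, extended by zero, has positive integral and satisfies the required inequality.

The inequality is linear in the weight and invariant under translation. We can therefore take $\psi(t)=\int_{-3/8}^{3/8}\psi_\infty(t-s)\,ds\big/\int\psi_\infty$. ∎

Rescaling time in this lemma gives
$$|h(0)|^2\le64D\int_{-1/16}^{1/16}|h|^2,\qquad h\in\mathcal E. \tag{5}$$

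**Lemma 3.5.** *There are a set $\Sigma$ with $|\Sigma|\lesssim D\theta^2$ and a function $\varphi:\mathbb R\to[0,1]$, zero outside $\mathcal J$ and one on $[-\frac1{16},\frac1{16}]$, with the following property. For all $h\in\mathcal E$ and $t_0\le-\frac12$, the function $\Psi(t)=\varphi(t)e^{-t}h(t)$ satisfies*
$$\|\hat\Psi\|_{L^2(\mathbb R\setminus\Sigma)}\lesssim e^{|t_0|}\|h\|_{L^2[t_0,t_0+1/2]}.$$

**Proof.** Let $s_1,\dots,s_D$ be the characteristic roots, with multiplicity. Put $\xi_j=\operatorname{Im}s_j/(2\pi)$ and $\Delta=126\theta^2$. Let $\Sigma$ consist of those $x$ for which, for some $j\ge1$, the interval $[x-j\Delta,x+j\Delta]$ contains at least $j$ of the $\xi_i$. Disjoint intervals of this kind have total length at most $2D\Delta$. Vitali's covering lemma gives $|\Sigma|\le10D\Delta$.

*An annihilating measure.* Fix $x\notin\Sigma$ and $\zeta\in\mathbb R$. Order the roots so that $|\xi_j-x|>j\Delta$. The function $k(t)=e^{-t-2\pi i\zeta t}h(t_0+t)$ has exponents $r_j=s_j-1-2\pi i\zeta$, with $\operatorname{Re}r_j\le-1$. Consider the measures
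$$\mu_j=\frac{\delta_{\tau_j}-e^{r_j\tau_j}\delta_0}{1-e^{r_j\tau_j}},$$
which have mass one and annihilate $e^{r_jt}$. Choose $\tau_j$ as follows.

- If $j\ge2|x-\zeta|/\Delta$, take $\tau_j=1/(2|\xi_j-\zeta|)\le1/(j\Delta)$. Then $e^{r_j\tau_j}<0$, so $\mu_j$ has total variation one.
- Otherwise take $\tau_j=1/(8D)$. The total variation is at most $\coth(1/(16D))\le17D\le e^{3\theta}$.

The convolution $\mu=\mu_1*\dots*\mu_D$ has mass one, is supported in $[0,\frac14]$, and annihilates every translate of $k$. Its total variation is at most $V(x-\zeta)$, where
$$V(s)=\exp\min\{3\theta D,\ |s|/(21\theta)\}.$$

*Reduction to a finite interval.* Put $h_+(t)=e^{-t}h(t_0+t)\mathbf 1_{t\ge0}$ and $h_\circ=h_+\mathbf 1_{[0,1/2]}$. Let $\chi$ be one for $t\le0$, zero for $t\ge\frac14$, and linear in between. The function $\eta=\chi*\mu$ is one for $t\le0$ and zero for $t\ge\frac12$, and $|\eta'|\le4V(x-\zeta)$.

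Since $1-\eta=(1-\chi)*\mu$, we have $\int(1-\eta)k=0$. Hence $\widehat{h_+}(\zeta)=\widehat{\eta h_\circ}(\zeta)$. Redefine $\eta(t)=\max\{0,1+t\}$ for $t<0$, so that $\|\eta\|+\|\eta'\|\lesssim V(x-\zeta)$. The Cauchy–Schwarz inequality gives
$$|\widehat{h_+}(\zeta)|\lesssim V(x-\zeta)\Gamma(\zeta),\qquad\Gamma(\zeta)^2=\int\frac{|\widehat{h_\circ}(\zeta-s)|^2}{1+s^2}\,ds.$$
Here $\Gamma$ does not depend on $x$, and $\|\Gamma\|=\sqrt\pi\,\|h_\circ\|$.

*The window.* We use Ingham's construction [15]. Fix a smooth function with values in $[0,1]$ that is one on $[-\frac18,\frac18]$ and zero outside $[-\frac3{16},\frac3{16}]$. Obtain $\varphi$ by convolving it with centered uniform densities of half-widths $1/(48\theta j)$, $1\le j\le\lceil3\theta D\rceil$. These half-widths sum to at most $1/16$.

At frequency $s$, each density with $j\le|s|/(21\theta)$ has transform of modulus at most $48/(42\pi)<1/e$. Thus $|\hat\varphi(s)|V(s)\lesssim(1+s^2)^{-1}$. Since $\Psi(t)=e^{|t_0|}\varphi(t)h_+(t-t_0)$, we obtain
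$$|\hat\Psi(x)|\lesssim e^{|t_0|}\int\frac{\Gamma(\zeta)}{1+(x-\zeta)^2}\,d\zeta,\qquad x\notin\Sigma.$$
Young's inequality finishes the proof. ∎

Call a function $g$ *admissible* for a set $\Lambda$ if $|g|\le1$ on $\Lambda\cap(-\infty,\frac12]$ and, on every closed unit interval, $g$ is uniformly within one of some element of $\mathcal E$.

**Lemma 3.6.** *There is an absolute constant $c_1$ with the following property. If $\Lambda$ is Poisson with rate at least $c_1D\theta^2$, there is a random variable $\Phi$ with $\mathbb E\Phi^2\le82D$ such that $|g(0)|\le\Phi$ for every admissible $g$.*

**Proof.** We use three published results.

1. If a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $B$, has mean $kI$, then its least eigenvalue is at most $k/2$ with probability at most $re^{-k/(8B)}$ [14].
2. Consider a family of sets of VC dimension at most $v$. The probability that $n\ge8/\varepsilon$ independent identically distributed points miss some member of probability exceeding $\varepsilon$ is at most $2(2n+1)^v2^{-\varepsilon n/2}$ [16].
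3. There is an absolute constant $c$ such that, for all $\Psi\in L^2$ and all sets $\mathcal B,\Sigma$ of finite measure [11],
$$\|\Psi\|^2\le ce^{c|\mathcal B||\Sigma|}\left(\|\Psi\|^2_{L^2(\mathbb R\setminus\mathcal B)}+\|\hat\Psi\|^2_{L^2(\mathbb R\setminus\Sigma)}\right).$$

Let $n=\lceil\kappa D\theta^2\rceil$, where $\kappa$ is a large absolute constant, and take $c_1=8\kappa$. Then $\Lambda$ contains two independent Poisson processes of rate $2n$. On a unit interval, each supplies $n$ independent uniform points, except with probability at most $e^{-n/4}$.

*Poorly observed subspaces.* For each integer $j\ge0$, take points $t_1,\dots,t_n$ of the first process in $\mathcal I-j$, and put
$$Q_j(h)=\frac1n\sum_i\psi(t_i+j)|h(t_i)|^2.$$
Diagonalize $Q_j$ relative to its mean $\int\psi(t+j)|h(t)|^2dt$. Let $\mathcal F_j$ be spanned by the eigenvectors with eigenvalue below $1/2$. If there are too few points, set $\mathcal F_j=\mathcal E$.

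By Lemma 3.4, the summands of $Q_j$ have rank at most one and norm at most $8D/n$. Their additive actions on the $k$th exterior power of $\mathcal E$ obey the same norm bound. The sum of these actions has mean $kI$, and its least eigenvalue is the sum of the $k$ least eigenvalues of $Q_j$. Result 1 gives
$$\mathbb P\{\dim\mathcal F_j\ge k\}\le D^ke^{-kn/(64D)}+e^{-n/4},\qquad1\le k\le D. \tag{6}$$

Let $Z$ be the least $j$ with $\mathcal F_j=\{0\}$. Call $k\in\{1,\dots,D-1\}$ *adequate* if $\dim\mathcal F_0\le k$ and the second process meets every set
$$\{t\in\mathcal J:\operatorname{Re}h(t)>10\sqrt D\},\qquad h\in\mathcal F_0,$$
of measure exceeding $k/(4D)$. Declare $D$ adequate, and let $U$ be the least adequate integer.

When $\dim\mathcal F_0\le k$, these are positivity sets of a real function space of dimension at most $2k+1$, so their VC dimension is at most $2k+1$. Apply result 2 conditionally on the first process. With (6) and independence between blocks, this gives, for large $\kappa$,
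$$\mathbb P\{U>k\}\le e^{-\kappa\theta^2k/100},\qquad\mathbb P\{Z\ge k\}\le e^{-\kappa\theta^2k/100},\qquad k\ge1. \tag{7}$$

*Admissible functions are small outside a small set.* Let $g$ be admissible, and let $h_s\in\mathcal E$ approximate it on $\mathcal I-s$. For integer $j$, split $h_j=h_j^\parallel+h_j^\perp$ along $\mathcal F_j$ and its orthogonal complement. Either $h_j^\perp=0$, or $Q_j(h_j^\perp)\le Q_j(h_j)\le4$. In both cases the squared weighted norm of $h_j^\perp$ is at most $8$. Lemma 3.4 gives
$$|h_j^\perp|\le8\sqrt D\quad\text{on }\mathcal J-j. \tag{8}$$
If $Z=0$, we can therefore take $\Phi=9\sqrt D$.

In general, the set $\mathcal B=\{t\in\mathcal J:|h_0(t)|>30\sqrt D\}$ has measure at most $U/D$. Otherwise $U<D$, and one of $\pm h_0^\parallel,\pm ih_0^\parallel$ has real part above $10\sqrt D$ on a subset of $\mathcal J$ of measure exceeding $U/(4D)$. Adequacy then gives a sample in $\mathcal J$ at which $|h_0^\parallel|>10\sqrt D$. But (8) gives $|h_0^\parallel|\le2+8\sqrt D$ there.

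*The cost of failure.* Suppose $Z\ge1$, and write
$$h_0=h_Z+\sum_{j=0}^{2Z-1}\left(h_{j/2}-h_{(j+1)/2}\right).$$
The first term is bounded by $8\sqrt D$ on $\mathcal J-Z$. The $j$th difference is bounded by $2$ on $[-(j+1)/2,-j/2]$. Apply Lemma 3.5 to each term. For $\Psi=\varphi e^{-t}h_0$, this gives
$$\|\hat\Psi\|_{L^2(\mathbb R\setminus\Sigma)}\lesssim\sqrt D\,(Z+1)e^Z.$$
Also $\|\Psi\|_{L^2(\mathbb R\setminus\mathcal B)}\lesssim\sqrt D$ and $|\mathcal B||\Sigma|\lesssim U\theta^2$. Result 3 and (5) imply
$$|g(0)|^2\le\Phi^2:=e^{c_2(U\theta^2+Z)},$$
where $c_2$ is absolute and does not depend on $\kappa$. By (7) and the Cauchy–Schwarz inequality, for large $\kappa$,
$$\mathbb E\{\Phi^2\mathbf 1_{Z\ge1}\}\le\left(2e^{2c_2\theta^2}\right)^{1/2}\left(2e^{2c_2-\kappa\theta^2/100}\right)^{1/2}\le1.$$
Hence $\mathbb E\Phi^2\le81D+1$. ∎

**Theorem 3.7.** *There is an absolute constant $c_0$ such that, for every subsystem (1) and every $\lambda\ge c_0d\log^2(2d)\,f$,*
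$$P_\lambda\preceq2f\int_{1/(2f)}^{1/f}\Pi_f(a)\,da.$$
*In particular, $\operatorname{trace}P_\lambda\le p_f$.*

**Proof.** Choose the time unit so that $f=1/2$. For large $c_0$, the samples contain independent Poisson processes $\Lambda'$ and $\Lambda''$ of rates $c_1D\theta^2$ and $83D$. Let $\tilde y(t)$ be the conditional mean of $y(t)$ given the samples of $\Lambda'$ up to time $t+\frac12$. Its expected error covariance $M$ does not depend on $t$.

Fix $b$ and $\xi$, and put $\nu=b^*N(\xi)b\ge b^*Rb$. For every input feasible in (4), Lemma 3.2 shows that $g_\omega/\sqrt\nu$ is admissible for $\Lambda'$. Lemma 3.6 gives $b^*Mb\le82D\nu$. Hence
$$(M+R)/(83D)\preceq N(\xi)\quad\text{for all }\xi. \tag{9}$$

For $u\in L^2$ with compact support in $(-\infty,-1]$, estimate $v^\top z(0)$ by
$$\int u^\top\tilde y\,dt+\frac1{83D}\sum_{T_i\in\Lambda''}u(T_i)^\top\big(y_i-\tilde y(T_i)\big).$$
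This uses only past samples. Conditionally on $z$ and $\tilde y$, its mean is $\int u^\top y\,dt$. The variance formula for Poisson sums and optimality of the Kalman filter give
$$v^\top P_\lambda v\le J_v(u)+\frac1{83D}\int u^\top(M+R)u\,dt.$$
By continuity, this holds without compact support. Now (9) and Lemma 3.1 give $P_\lambda\preceq\int_1^2\Pi_1(a)\,da$. Discarding every second sample shows that $\Pi_1(a)\preceq\Pi_{1/2}(a)$. ∎

For a fixed subsystem, this bound holds up to any positive tolerance for the chain of Section 2, provided $\alpha_\ell=\lambda$ and the return rates are large enough. To see this, use only the samples in a long finite window and apply Lemma 2.1(a).

## 4 Water Tank Example

Let $f=1$, and let $d$ be large. Put $m=\lfloor(d-3)/2\rfloor$, $q=2m+2$, and $\xi_0=m/8$. The subsystem contains one slowly draining tank,
$$dx=-\gamma x\,dt+\sigma\,dw_1,\qquad\gamma=\sigma^2=e^{-8m}.$$
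Its single output is $y=x+\delta$, and $R=e^{-4m}$. The disturbance $\delta$ is independent of $x$ and has spectral density
$$S_0(\xi)=\frac{p(\xi)^2}{(1+\xi^2/\xi_0^2)^q},\qquad p(\xi)=\pi\xi\prod_{k=1}^m\Big(1-\frac{\xi^2}{k^2}\Big).$$

We realize $\delta$ as a linear combination of the levels of $q$ identical tanks in series, with drain rate $2\pi\xi_0$ and noise entering the first tank. This is possible because their transfer functions span all strictly proper functions with denominator $(s+2\pi\xi_0)^q$. Scale their noise down and their output weights up until their levels have total variance at most $e^{-6m}$. If $d$ is even, add one separate undisturbed tank. The subsystem has order $d$ and satisfies $A+A^\top\prec0$, as assumed in [1].

### 4.1 Estimation: Periodic Sampling

**Lemma 4.1.** *For large $d$, we have $p_1\lesssim me^{-6m}$ and*
$$S_0(\xi)\ge\sin^2(\pi\xi)\,(1+\xi^2/\xi_0^2)^{-q}. \tag{10}$$

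**Proof.** The product formula for the sine gives $|p(\xi)|\ge|\sin\pi\xi|$ for $|\xi|\le m+1$. Beyond that, $|p|$ increases from $\pi(2m+1)!/m!^2\ge1$. This proves (10).

For $|\xi|\ge m$, we have $|p(\xi)|\le\pi|\xi|(e|\xi|/m)^{2m}$. For large $m$, it follows that
$$S_0(\xi)\le\pi^2\xi_0^4(e/8)^{4m}\xi^{-2}\le e^{-4m}\xi^{-2}.$$
For $|\xi|\le m+\frac12$, consider
$$\log\frac{S_0(\xi)}{\sin^2\pi\xi}=-2\sum_{k>m}\log(1-\xi^2/k^2)-q\log(1+\xi^2/\xi_0^2).$$
This is convex in $\xi^2$, zero at $\xi=0$, and negative at $\xi=m+\frac12$. Hence $S_0(\xi)\le\sin^2\pi\xi$ on that interval. Together, the two bounds give
$$\sum_kS_0(\xi+k)\le q\sin^2\pi\xi+e^{-4m}. \tag{11}$$

Let $T=\lceil e^{2m}\rceil$. Estimate $x$ by averaging the latest samples with weights $c_j=\max\{0,T-|j-T|\}/T^2$, and estimate the other levels by zero. We have $\mathbb E(x(0)-x(-t))^2\le\sigma^2t$. By (11), the total error at every phase is at most
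$$\sigma^2(2T+1)+\frac q4\sum_j(c_j-c_{j-1})^2+2e^{-4m}\sum_jc_j^2+e^{-6m}\lesssim me^{-6m}.\qquad∎$$

### 4.2 Estimation: Kalman Filters

**Theorem 4.2.** *For all sufficiently large $d$ and all $\lambda\le d/32$, this subsystem satisfies*
$$\operatorname{trace}P_\lambda\ge e^{d/7}p_1.$$
*The same lower bound holds for the mean square error of every estimator under the chain of Section 2 if $\alpha_\ell\le d/32$, or if the return rates are equal and $f_\ell\le d/64$.*

**Proof.** We construct an input of controlled energy that moves the slow tank without changing any past sample. Extend the Poisson process $\Lambda$ to the whole line, and define
$$\|F\|_*^2=\int|\hat F|^2(1+\xi^2/\xi_0^2)^q\,d\xi=\sum_{j=0}^q\binom qj\frac{\|F^{(j)}\|^2}{(2\pi\xi_0)^{2j}}.$$
Functions with disjoint supports are orthogonal in this norm.

Let $F_s$ vanish outside $[s,s+q]$, have integral one, and be proportional on that interval to
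$$\sin^q\frac{\pi(t-s)}q\prod_{T_i\in\Lambda\cap[s,s+q]}\sin^2\frac{\pi(t-T_i)}q.$$
It is nonnegative and vanishes on $\Lambda$.

If the interval contains $n$ samples, this expression is a trigonometric polynomial of period $q$ and degree $q/2+n$. After normalization, its coefficients have modulus at most $1/q$, so $\|F_s\|^2\le n+2$. It vanishes to order $q$ at both endpoints, so its extension by zero has $q$ derivatives in $L^2$. Parseval's identity and the inequality $1+r^2\le e^r$ for $r\ge0$ give
$$\|F_s\|_*^2\le(n+2)\Big(1+\frac{(1/2+n/q)^2}{\xi_0^2}\Big)^q\le(n+2)e^{(q/2+n)/\xi_0}.$$
Here $n$ is Poisson with mean $\lambda q$, and $\lambda q(e^{1/\xi_0}-1)\le m+O(1)$. Hence
$$\mathbb E\|F_s\|_*^2\lesssim m^2e^m. \tag{12}$$

Put $M=\lceil e^{7m/3}\rceil$ and $\chi(s)=\max\{0,1-|s|/M\}$. Define
$$\bar x=\int\chi(s)\,\mathbb EF_s\,ds,\qquad\zeta=\int\chi(s)(F_s-\mathbb EF_s)\,ds,\qquad W(t)=\sum_{j=0}^{M-1}\zeta(t-j).$$
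The function $\bar\delta(t)=W(t)-W(t-1)=\zeta(t)-\zeta(t-M)$ equals $\zeta(t)$ for $t\le0$. Thus $\bar x+\bar\delta$ vanishes at every past sample.

The function $\bar x$ is the convolution of $\chi$ with a probability density on $[0,q]$. So $\bar x(0)\ge1/2$, and the input producing $\bar x$ in the slow tank has energy
$$\sigma^{-2}\|\bar x'+\gamma\bar x\|^2\lesssim e^{8m}/M.$$
By (10), the input producing $\bar\delta$ has energy
$$\int\frac{4\sin^2(\pi\xi)|\hat W(\xi)|^2}{S_0(\xi)}\,d\xi\le4\|W\|_*^2.$$

Expand $\mathbb E\|W\|_*^2$ over pairs $(s,j)$ and $(s',j')$. By independence, a pair contributes only if $|s-s'|\le q$. By orthogonality, it contributes only if $|s+j-s'-j'|\le q$. Together with (12), this gives $\mathbb E\|W\|_*^2\lesssim M^2q^2m^2e^m$. The combined input $\omega$ therefore satisfies
$$\mathbb E\|\omega\|^2\lesssim e^{8m}/M+m^4e^mM^2\lesssim m^4e^{17m/3}.$$

Given $\Lambda$, the optimal estimator of $x(0)$ is linear. The process-noise kernel of its error has inner product $\bar x(0)$ with $\omega$, because $\omega$ changes no past sample. Its error variance is thus at least $1/(4\|\omega\|^2)$. Jensen's inequality and Lemma 4.1 give
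$$\operatorname{trace}P_\lambda\gtrsim m^{-4}e^{-17m/3}\gtrsim m^{-5}e^{m/3}p_1.$$
Since $d\le2m+4$, the first claim follows for large $d$. The claims for the chain follow from Lemma 2.1, because additional samples cannot increase the optimal error. ∎

### 4.3 Estimation: Constant-Gain Estimators

**Theorem 4.3.** *For this subsystem, all sufficiently large $d$, all $\lambda\le d^2/36$, and every gain $K$, each equilibrium $X\succeq0$ of (2) satisfies $\operatorname{trace}X\ge e^{d/2}p_1$.*

**Proof.** Put $N=(CXC^\top+R)/\lambda$. Completing the square in (2) shows that the left side of (3) is negative semidefinite at $X$. Riccati comparison gives $X\succeq P_c(N)$.

For a scalar output, the Yovits–Jackson formula [17] states that $CP_c(N)C^\top=N\int\log(1+S/N)\,d\xi$. Hence $\lambda\ge\int\log(1+S_0/N)\,d\xi$.

Suppose $N\le e^{-m}$, and put $r=\lfloor m/12\rfloor$. By (10),
$$\lambda\ge\int_{-r}^r\Big(m+\log\sin^2\pi\xi-\frac{q\xi^2}{\xi_0^2}\Big)d\xi=\frac{19}{162}m^2+O(m).$$
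For large $m$, this contradicts $\lambda\le(m+2)^2/9$. Thus $N>e^{-m}$.

Even if $\delta$ is revealed, the scalar Kalman–Bucy error for $x$ at noise intensity $e^{-m}$ is
$$\sqrt{\sigma^2e^{-m}+\gamma^2e^{-2m}}-\gamma e^{-m}\ge e^{-9m/2}-e^{-9m}.$$
Lemma 4.1 gives $\operatorname{trace}X\gtrsim m^{-1}e^{3m/2}p_1$, which proves the claim for large $d$. ∎

## 5 Conclusions

For stable subsystems of order $d$, Poisson sampling needs a worst-case oversampling factor of $d^{1+o(1)}$ to match the peak error of periodic sampling. With a constant gain, the factor is $\Theta(d^2)$. The scalar comparison of [1] therefore has no extension to output measurements that is independent of the order, even if a factor polynomial in $d$ is allowed in the error.

A factor $\log^2d$ remains between the two Kalman bounds. The upper bounds are proved for the Poisson limit, and we have not shown how large the return rates must be uniformly over subsystems. The example also uses noise levels and a drain rate that are exponentially small in $d$. It would be useful to determine the factor when these quantities are restricted to a polynomial range.
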